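# A SHORT CONVERGENCE PROOF FOR THE EXTENDED KALMAN FILTER IN INCREMENTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas proved that when the extended Kalman filter cycles through the data blocks of a nonlinear least squares problem, the costs converge and all limit points are stationary. His hypotheses are that the iterates are bounded, the block Jacobians have full rank, the block costs have Lipschitz gradients, and the forgetting factor in cycle $k$ is $1-O(1/k)$. We give a short self-contained proof of this theorem, which uses the rank condition for the first block only. The proof treats the $N$ cycles after the $k$th as one scaled gradient step with stepsize $N/k$. Both conclusions follow from the resulting inequality, by two choices of $N$.

**Key words.** least squares, extended Kalman filter, incremental Gauss–Newton method

**AMS subject classifications.** 90C30, 65K10, 93E11

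## 1. Introduction.

Let $g_i:\Re^n\to\Re^{r_i}$, $i=1,\dots,m$, be continuously differentiable functions, called *data blocks*. The associated least squares problem is

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\quad\text{over }x\in\Re^n,\qquad\text{where } f_i(x)=\tfrac12\|g_i(x)\|^2. \tag{1}$$

Vectors carry the Euclidean norm and matrices the induced norm, and a prime indicates a transpose. The gradient matrix $\nabla g_i$ is $n\times r_i$, so that $\nabla f_i=\nabla g_i\,g_i$. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite.

The extended Kalman filter (EKF) is a Gauss–Newton method for (1) that revises its estimate after every block. It sweeps through the blocks in cycles, and it may discount older information by a forgetting factor. Davidon [Dav76] proposed it as an optimization method, and Ljung [Lju79] analyzed a version of it under stochastic assumptions. The basic deterministic convergence theorem, which allows nonzero residuals, is due to Bertsekas [Ber96, Prop. 2]. Moriyama, Yamashita, and Fukushima [MYF03] later analyzed a variant with an adaptive stepsize. Gürbüzbalaban, Ozdaglar, and Parrilo [GOP15] carried that approach over to an incremental Newton method for strongly convex problems.

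The simplest earlier proof of the theorem known to us is the original one. It begins with a Kalman filter identity that condenses a cycle into one update. It then bounds the eigenvalues of the filter matrices, compares a discounted sum of block gradients with $\nabla f$, and obtains an approximate descent inequality for one cycle. Summing this inequality shows that the gradients tend to zero along a subsequence. A final argument by contradiction excludes repeated crossings of the gradient norm between two levels. The last two stages could be delegated to general results such as those of [BeT00] or [LiM22], but the crossing argument then reappears in the proofs of those results.

The aim of this note is to show that most of these stages are unnecessary. Let $x^k$ be the estimate after $k$ cycles. Under the hypotheses of the theorem, we derive directly from the recursion that, for some $a,C>0$,

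$$f(x^{k+N})\le f(x^k)-a\,\frac Nk\,\|\nabla f(x^k)\|^2+C\Big(\frac Nk\Big)^2\qquad\forall\,k,N\ge1. \tag{2}$$

Proving this for all $N$ takes no more work than proving it for $N=1$. The choice $N=1$ shows that $f(x^k)$ converges. The choice $N=\lceil\delta k\rceil$, with $\delta$ arbitrarily small, then shows that $\nabla f(x^k)\to0$. The Kalman filter identity, the discounted gradient sum, the subsequence, and the crossing argument all disappear.

Two ideas are borrowed. The linear growth of the filter matrices, with its interpretation as a stepsize of order $1/k$, is the central insight of [Ber96]; we prove it afresh in Lemma 1. Grouping iterations into windows of prescribed total stepsize is classical in stochastic approximation [Lju77], [KuC78]. It is applied to gradient methods by Tadić [Tad15] and by Qiu, Ma, and Milzarek [QMM24]. The latter work is the closest to ours in technique: for a stochastic momentum method, it deduces gradient convergence from descent over a fixed partition into windows. Our contribution is the observation that, for the EKF, one elementary estimate holds for windows of every length and starting point, and that it yields the whole theorem.

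## 2. The EKF recursion.

Extend the indices periodically, so that $g_{t+m}=g_t$ and $f_{t+m}=f_t$. For $k\ge 1$, *cycle* $k$ consists of the steps $t$ with $(k-1)m<t\le km$, and it uses a forgetting factor $\lambda_k\in(0,1]$. The method starts from a vector $\psi_0$ and a symmetric matrix $H_0\succeq0$. At a step $t$ of cycle $k$ it computes

$$H_t=\lambda_kH_{t-1}+A_t,\qquad A_t=\nabla g_t(\psi_{t-1})\nabla g_t(\psi_{t-1})', \tag{3}$$

$$\psi_t=\psi_{t-1}-H_t^{-1}\nabla f_t(\psi_{t-1}). \tag{4}$$

We put $x^k=\psi_{km}$. With $H_0=0$, this is the algorithm as defined in [Ber96, §3]. If $\nabla g_1(\psi_0)$ has rank $n$, then (3) shows that every $H_t$ with $t\ge1$ is positive definite, so (4) is well defined.

## 3. Convergence of the EKF.

The reason for (2) is as follows. Near cycle $k$ the matrix $H_t$ has size of order $k$, and each step changes it by a bounded amount. Over the next $N$ cycles, both the relative change in $H_t$ and the change in $\psi_t$ are therefore at most of order $N/k$. If both are held fixed, the steps (4) add up to exactly $-NH_{km}^{-1}\nabla f(x^k)$. We now state the theorem and make this precise.

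**PROPOSITION 1.** *Let $\nabla g_1(x)$ have rank $n$ for every $x$. Suppose that there are $L,c>0$ with*

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|\qquad\forall\,x,y\in\Re^n,\ i=1,\dots,m, \tag{5}$$

$$0\le1-\lambda_k^m\le c/k\qquad\forall\,k\ge1. \tag{6}$$

*If the sequence $\{\psi_t\}$ given by (3)–(4) is bounded, then $\{f(x^k)\}$ converges and $\nabla f(x^k)\to0$. In particular, $\nabla f$ vanishes at every limit point of $\{x^k\}$.*

This contains Proposition 2 of [Ber96]. There every $\nabla g_i(x)$ is required to have full rank, and $\nabla g_1(x^0)\nabla g_1(x^0)'$ is taken to be invertible. Hence $r_1\ge n$, and $\nabla g_1(x)$ has rank $n$ for every $x$.

The hypotheses of Proposition 1 are in force in the two lemmas below. We write $O(u)$ for a scalar, vector, or matrix whose norm is at most a constant times $u$. The constant may depend on the problem and on the given run of the method, but never on $t$, $k$, or $N$. The iterates lie in a compact set, so by continuity $A_t$, $\nabla f_t(\psi_{t-1})$, and $\nabla f(x^k)$ are all $O(1)$.

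**LEMMA 1.** *There are $c_1,c_2>0$ such that $c_1tI\preceq H_t\preceq c_2tI$ for all $t\ge1$.*

*Proof.* The upper bound follows from (3), since $\lambda_k\le1$ and $A_t=O(1)$.

By compactness and the rank condition, there is $b>0$ such that the first step of each cycle adds a matrix $\succeq bI$ in (3). Let $t$ belong to a cycle $k>2c$. The cycles $j$ with $k/2<j\le k$ contribute at least $k/2$ such matrices to $H_t$. By (6), each has weight at least $\prod_{k/2<j\le k}\lambda_j^m\ge(1-2c/k)^k$. All other contributions are positive semidefinite, so

$$H_t\succeq\frac{bk}{2}\Big(1-\frac{2c}{k}\Big)^kI.$$

Since $k\ge t/m$ and $(1-2c/k)^k\to e^{-2c}>0$, the lower bound holds for all large $t$. The finitely many remaining $H_t$ are positive definite, and are covered by decreasing $c_1$. □

**LEMMA 2.** *There are $a,C>0$ for which (2) holds.*

*Proof.* For $t$ in cycle $j$ we have $0\le 1-\lambda_j\le1-\lambda_j^m\le cm/t$. Thus (3), (4), and Lemma 1 give

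$$\psi_t-\psi_{t-1}=O(1/t),\qquad H_t-H_{t-1}=A_t-(1-\lambda_j)H_{t-1}=O(1). \tag{7}$$

Given $k,N\ge1$, put $\alpha=N/k$ and $H=H_{km}$. Adding at most $Nm$ of the increments (7), we get

$$\psi_t-x^k=O(\alpha),\qquad H_t-H=O(N)\qquad\text{for } km\le t\le(k+N)m. \tag{8}$$

For $km<t\le(k+N)m$, it follows from (4), and then from (5), (7), and (8), that

$$H(\psi_t-\psi_{t-1})=-\nabla f_t(\psi_{t-1})-(H_t-H)(\psi_t-\psi_{t-1})=-\nabla f_t(x^k)+O(\alpha).$$

Each block occurs exactly $N$ times among these $Nm$ equations. Adding them and multiplying by $H^{-1}=O(1/k)$ yields

$$x^{k+N}-x^k=-NH^{-1}\nabla f(x^k)+O(\alpha^2). \tag{9}$$

By (8), the segment from $x^k$ to $x^{k+N}$ has length $O(\alpha)$, so by (5) we have $\nabla f=\nabla f(x^k)+O(\alpha)$ on it. The mean value theorem and (9) now give

$$\begin{aligned}f(x^{k+N})-f(x^k)&=\nabla f(x^k)'(x^{k+N}-x^k)+O(\alpha^2)\\&=-N\,\nabla f(x^k)'H^{-1}\nabla f(x^k)+O(\alpha^2).\end{aligned}$$

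Since $H^{-1}\succeq I/(c_2km)$ by Lemma 1, this proves (2) with $a=1/(c_2m)$. □

*Proof of Proposition 1.* By (2) with $N=1$, the nonnegative sequence $f(x^k)+C\sum_{j\ge k}j^{-2}$ is nonincreasing. Hence $\{f(x^k)\}$ converges.

Now fix $\delta>0$ and take $N=\lceil\delta k\rceil$ in (2). As $k\to\infty$, we have $N/k\to\delta$ and $f(x^k)-f(x^{k+N})\to0$. Therefore

$$\limsup_{k\to\infty}\|\nabla f(x^k)\|^2\le C\delta/a.$$

Since $\delta$ is arbitrary, $\nabla f(x^k)\to0$. The assertion about limit points follows from the continuity of $\nabla f$. □

The rank condition served only to make the $H_t$ invertible and to give the lower bound in Lemma 1. It can therefore be dropped when $H_0$ is positive definite and that bound is known for some other reason. It is enough to know the bound at the ends of cycles, because $H_t\succeq\lambda_{k+1}^mH_{km}$ throughout cycle $k+1$. This recovers the extension noted after the proof in [Ber96].

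Working directly with (3)–(4) also avoids a small inaccuracy in the original argument. Equation (29) of [Ber96] expresses $x^{k+1}-x^k$, for $\lambda_k\equiv1$, as $-H_{(k+1)m}^{-1}\sum_t\nabla f_t(\psi_{t-1})$, where $t$ runs over cycle $k+1$. This is only approximately true.

*Example 1.* Take $n=1$, $m=2$, $g_1(x)=x-1$, $g_2(x)=x+1$, $H_0=0$, and $\lambda_k\equiv1$. Then $H_t=t$, and for $k\ge1$ we have $\psi_{2k}=0$ and $\psi_{2k+1}=1/(2k+1)$. So $x^{k+1}=x^k$, although the two gradients evaluated in cycle $k+1$ add up to $1/(2k+1)$.

The exact identity has the additional terms $A_t(x^k-\psi_{t-1})$ inside the sum (cf. [GOP15, Lemma 2.1]). These are $O(1/k)$, so the original proof remains valid once they are included in its error term.

## 4. Conclusions.

Bertsekas's convergence theorem for the EKF follows from two elementary facts, valid under its hypotheses. The matrices $H_t$ grow linearly, and the $N$ cycles after the $k$th amount to one scaled gradient step, up to an error $O((N/k)^2)$. Although the method has no stepsize to adjust, the analysis can choose the stepsize $N/k$ freely, and this freedom is what shortens the proof. As in the original theorem, boundedness of the iterates remains an assumption.
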